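# Exact Universality of Phase-Controlled Quantum-Hydrodynamic Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum-hydrodynamic generative modeling, a reference density evolves under the free Schrödinger equation, and the initial phase is the only control. We prove that this model is exactly universal. In every dimension, there is an explicit reference density from which every target density with finite variance and bounded score is reached without error, at every sufficiently small terminal time, by a real-analytic initial phase. A logarithmic modulus of continuity for the log-density already suffices, and the reference may be taken arbitrarily close to the standard Gaussian in total variation. If all moments of the target are finite, almost every characteristic exists until the terminal time, and the law of the transported samples converges to the target in total variation.

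The admissible targets may decay exponentially, and this is the threshold. From any reference, a target with tails $\exp(-c|y|^p)$, $p>1$, can be reached at arbitrarily small times only if it is the image of the reference under the gradient of a polynomial of degree at most $p/(p-1)$. Our references have logarithmically decaying tail mass, and we show that this, too, is necessary.

*AMS MSC (2020):* Primary: 35Q41, 93B03; Secondary: 42A38, 81Q93, 30D20, 68T05

## 1. Introduction

The first question about a generative model is which distributions it can represent. For models with a freely chosen transport map or velocity field, the answer comes from classical transport theory. It is much less clear when the dynamics are fixed by a physical law and only the initial state can be adjusted.

Antil, Kaltenbach, and Shah [2] recently proposed a model of this kind. Given a mass $m>0$, a reference probability density $\rho_0$ on $\mathbb R^d$, and an initial phase $\theta_0\colon\mathbb R^d\to\mathbb R$, let $\Psi$ solve

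$$
\mathrm i\,\partial_t\Psi=-\tfrac1{2m}\Delta\Psi,\qquad \Psi(\cdot,0)=\sqrt{\rho_0}\,e^{\mathrm i\theta_0}.\tag{1.1}
$$

Samples of $\rho_0$ are moved along the characteristics

$$
\partial_tX(t;x)=\mathbf v(X(t;x),t),\qquad X(0;x)=x,\qquad \mathbf v:=\tfrac1m\operatorname{Im}\tfrac{\nabla\Psi}{\Psi}.\tag{1.2}
$$

We call a probability density $\rho_\star$ *reachable from $\rho_0$ at time $T>0$* if $|\Psi(\cdot,T)|^2=\rho_\star$ almost everywhere for some measurable $\theta_0$. Finding such a phase is the exact phase-control problem of [2]. There, it is solved for isotropic Gaussians and quadratic phases, and the reachability of general targets is left open.

In this paper, we show that a single reference, for instance

$$
\varrho_\gamma(x):=c_\gamma\,(1+|x|^2)^{-d/2}\bigl(\log(e+|x|^2)\bigr)^{-1-\gamma}\tag{1.3}
$$

with small $\gamma>0$, reaches every target with finite variance and bounded score $\nabla\log\rho_\star$ at all small times. We also show that no reference has a comparable property for targets with tails $\exp(-c|y|^p)$, $p>1$.

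The phase is built on successive shells around the origin. These shells carry a slowly decreasing share of the mass, but a rapidly increasing number of degrees of freedom. Each shell is focused onto part of the target mass that is still missing, and the target is never exceeded. Conservation of mass then forces equality in the limit. The main difficulty is that a light-tailed target leaves no room for scattered mass. The phase must therefore be analytic, its gradient must grow slowly, and every error must be small relative to the target at every point.

**Relation to previous work and novelty.** Reachability amounts to prescribing the moduli of both a function and its Fourier transform. This is the existence counterpart of Pauli's uniqueness problem. In optics, it is known as phase-only beam shaping and is treated approximately, by alternating projections [8] or by optimal transport [14]. Approximate prescription of fractional Fourier moduli on bounded intervals is studied in [1]. The universality result of Savinson *et al.* [13] and the approximate controllability results of Beauchard and Pozzoli [3] use time-dependent potentials, which are absent from (1.1). Bourgain and Kozma [5] and Fang and Hou [7] obtain exact identities between moduli by iteration, but they compare two constructed functions and do not prescribe both densities. To our knowledge, no earlier result provides a reference from which an $L^1$-dense set of targets is reached exactly.

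Several ingredients are borrowed. The gradual removal of a deficit by oscillations goes back to Nash [12]. Corrections that are perpendicular, in the complex plane, to the function being corrected are used in [7]. Kahane [9] combined quadratic phases with a random correction of the modulus, and the emulation of amplitudes by random phases is known in optics [6]. Laminates are a standard tool in the calculus of variations [11].

**Main contributions.**

- *Exact universality.* One fixed reference reaches every finite-variance target whose logarithm has a logarithmic modulus of continuity, at all small times and with a real-analytic phase (Theorem 4.1).
- *Sampling and arbitrary horizons.* The resulting characteristics give a deterministic sampler for targets with finite moments. With one further phase, any two admissible targets are joined exactly in any time (Corollaries 4.2 and 4.3).
- *Rigidity beyond exponential tails.* For every reference and every $p>1$, the targets with tails $\exp(-c|y|^p)$ that are reachable at arbitrarily small times lie in a finite-dimensional family (Theorem 5.1).
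- *Necessity of the hypotheses.* Neither the logarithmic tail of the reference nor the smallness of the time can be dropped (Proposition 5.3).

**Organization of the paper.** In Section 2, we state the hypotheses and pass to a Fourier formulation. In Section 3, we construct the phase on one shell. In Section 4, we iterate this construction and prove the universality theorem. Section 5 contains the converse results.

## 2. The Exact Phase-Control Problem

In this section, we specify the admissible densities and remove the time evolution from the problem.

### 2.1. Admissible references and targets

We fix the dimensional constants

$$
B:=25d^2,\qquad A:=(d+2)B,\qquad \gamma_d:=\frac1{30\log(A+1)}.
$$

**Assumption 2.1** (Reference density). The probability density $\rho_0$ is positive and even, and:

- (R.1) $\sqrt{\rho_0}$ extends to a bounded holomorphic function on a strip $\{z\in\mathbb C^d:|\operatorname{Im}z|<r_0\}$;
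- (R.2) $|\nabla^k\sqrt{\rho_0}(x)|\le C_k(1+|x|)^{-k}\sqrt{\rho_0}(x)$ for all $k\in\mathbb N$;
- (R.3) for some $\gamma\in(0,\gamma_d]$, the function $|x|^d(\log|x|)^{1+\gamma}\rho_0(x)$ has a positive finite limit as $|x|\to\infty$.

**Assumption 2.2** (Target density). The probability density $\rho_\star$ is positive, and:

- (T.1) $\int|y|^2\rho_\star\,\mathrm dy<\infty$;
- (T.2) for some $L\ge1$,
$$
|\log\rho_\star(y)-\log\rho_\star(z)|\le\frac{L}{\log(e/|y-z|)}\qquad\text{whenever }0<|y-z|\le1.
$$

**Remark 2.3** (Examples). Assumption 2.1 holds for (1.3) with $\gamma\le\gamma_d$. It also holds for $(1-\varepsilon)\mathcal N(0,I_d)+\varepsilon\varrho_\gamma$ for every $\varepsilon\in(0,1)$. Indeed, the quotient of this density by $\varrho_\gamma$ is at least $\varepsilon$ on $\mathbb R^d$ and tends rapidly to $\varepsilon$ at infinity in a strip. It therefore has positive real part in a thinner strip.

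Condition (T.2) holds if the score is bounded, or if $\log\rho_\star$ is uniformly Hölder continuous on unit balls. The admissible targets include Laplace and logistic laws and Student laws of finite variance. They also include the convolution of any finite-variance probability measure with a kernel $c\,e^{-|y|/h}$, $h>0$. Hence, they are $L^1$-dense among all probability densities.

### 2.2. Fourier formulation

We write $\hat f(\xi):=(2\pi)^{-d/2}\int e^{-\mathrm ix\cdot\xi}f(x)\,\mathrm dx$ and set

$$
\lambda:=\frac mT,\qquad a(x):=\lambda^{-d/2}\sqrt{\rho_0(x/\lambda)},\qquad b:=\sqrt{\rho_\star}.\tag{2.1}
$$

**Proposition 2.4** (Prescribed moduli). *Let $\theta$ be real and measurable, and let $\theta_0(x):=\theta(\lambda x)-\frac\lambda2|x|^2$. Then $|\Psi(\cdot,T)|=|\hat f|$, where $f:=ae^{\mathrm i\theta}$. In particular, $\rho_\star$ is reachable from $\rho_0$ at time $T$ if and only if some $f\in L^2(\mathbb R^d)$ satisfies $|f|=a$ and $|\hat f|=b$.*

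*Proof.* The free propagator has the kernel $(\lambda/2\pi\mathrm i)^{d/2}e^{\mathrm i\lambda|y-x|^2/2}$. Expanding the square and rescaling $x$ by $\lambda$ gives $\Psi(y,T)=\mathrm i^{-d/2}e^{\mathrm i\lambda|y|^2/2}\hat f(y)$. ∎

## 3. Synthesis of a Prescribed Spectrum on One Shell

In this section, we show that the mass of one shell can be placed under a prescribed step function in the variable $\xi$, with an error that is small relative to $b$.

Let Assumptions 2.1 and 2.2 hold. Here and in the proof of Theorem 4.1, the constants $c,C>0$ and those in $O(\cdot)$ are independent of $\lambda$ and of the shell index $n$. The symbol $o(\cdot)$ refers to $\lambda\to\infty$, uniformly in $n$. We assume that $\lambda$ exceeds a threshold independent of $n$.

### 3.1. Scales and approximate states

The assumptions imply

$$
|\nabla^ka|\le \frac{C_k\,a}{(\lambda+|x|)^{k}},\qquad \frac{c}{\log^2(\lambda+|x|)}\le(\lambda+|x|)^da^2\le C,\qquad ce^{-L|\xi|}\le b\le C.\tag{3.1}
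$$

Let $N_0$ be the largest power of two with $N_0^B\le\lambda$, and set

$$
N_n:=N_0^{A^n},\quad R_n:=N_n^B,\quad \Lambda_n:=\log N_n,\quad P_n:=\lceil\Lambda_n^{1/2}\rceil,\quad \ell_n:=N_n^{1/(4d)}.
$$

Thus, $R_n^{d+2}=N_{n+1}$. For $n\ge1$, let

$$
K_n:=[-R_n,R_n]^d,\qquad K_n':=[-R_n-\sqrt{R_n},\,R_n+\sqrt{R_n}]^d,
$$

and let $K_0=K_0':=\emptyset$. The tail masses and shell masses are

$$
\tau_n:=\int_{\mathbb R^d\setminus K_n}a^2\,\mathrm dx,\qquad \mu_n:=\tau_n-\tau_{n+1}.
$$

For $n\ge1$, condition (R.3) gives $\tau_n=(c+o(1))(\log(R_n/\lambda))^{-\gamma}$, where $\log(R_n/\lambda)=B\Lambda_0(A^n-1)+O(1)$. Hence, up to $o(1)$, the ratio $\tau_{n+1}/\tau_n$ lies between $(A+1)^{-\gamma}\ge e^{-1/30}$ and $A^{-\gamma}$. Therefore,

$$
c\Lambda_n^{-\gamma}\le\tau_n\le C\Lambda_n^{-\gamma},\qquad c\tau_n\le\mu_n\le\tfrac1{20}\tau_n\qquad(n\ge1).\tag{3.2}
$$

Since $3^n\le(\Lambda_n/\Lambda_0)^{1/3}$ and $\gamma<1/100$, we also have

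$$
3^n\tau_1^{-5}=o(P_n)\qquad(n\ge0).\tag{3.3}
$$

*Cutoffs.* Let $\mathrm s(t):=\frac{\sin\pi(1-t)}{\pi(1-t)}$. This smooth function maps $[0,1]$ to itself, with $\mathrm s(0)=0$ and $\mathrm s(1)=1$. For $n\ge1$, choose smooth functions $\beta_n,\tilde\beta_n$ with values in $[0,1]$, supported in $K_n'$, with $k$-th derivatives $O(R_n^{-k/2})$, such that $\beta_n=1$ on $K_n$ and $\tilde\beta_n=1$ on $\operatorname{supp}\beta_n$. Set $\beta_0:=0$ and $\chi_n:=\mathrm s(\beta_n)$.

*Increments.* An *increment of order $n$* is a real function $\omega_n\in C_c^\infty(\mathbb R^d)$ that vanishes on $K_n$ and outside $K_{n+1}'$ and satisfies

$$
\|\nabla\omega_n\|_\infty\le C_1P_n,\qquad\|\nabla^k\omega_n\|_\infty\le C_k\ell_n^{\,2-k/2}\quad(k\ge2).\tag{3.4}
$$

The constants are those obtained in Step 4 of the proof of Proposition 3.2. They depend only on $d$ and $k$. We put $\omega_{-1}:=0$.

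*States.* Fix a real Schwartz function $\kappa$ with $\int\kappa=1$ such that $\hat\kappa$ has compact support and is constant near $0$. Then $\kappa$ is entire, and $\kappa(\cdot+\mathrm iy)$ is a Schwartz function of integral one, with bounds that are locally uniform in $y$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives

$$
\|\kappa*h-h\|_{L^q}\le C_k\|\nabla^kh\|_{L^q}\qquad(k\ge1,\ q\in\{1,\infty\}).\tag{3.5}
$$

Given increments $\omega_0,\dots,\omega_{n-1}$, we define

$$
\Theta_n:=\kappa*\sum_{j<n}\omega_j,\qquad f_n:=a\,(\kappa*\chi_n)\,e^{\mathrm i\Theta_n},\qquad \zeta_n:=\int\xi|\hat f_n|^2\,\mathrm d\xi=\int|f_n|^2\nabla\Theta_n\,\mathrm dx.
$$

In particular, $f_0=0$ and $\zeta_0=0$. By (3.1) and (3.5),

$$
\|f_n\|_2^2=1-\tau_n+O(1/N_n).\tag{3.6}
$$

*Cells.* An *$n$-cell* is a half-open cube of the grid $N_n^{-1}\mathbb Z^d$ contained in $[-P_n,P_n)^d$. An *$n$-step function* $w$ has a constant value $w_I$ on each $n$-cell $I$ and vanishes elsewhere. The center of $I$ is denoted by $\xi_I$. Every $n$-cell is a union of $(n+1)$-cells.

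### 3.2. Piecewise affine phases

The local frequency of $ae^{\mathrm i\theta}$ is the gradient $\nabla\theta$, so it cannot be assigned arbitrarily. Its distribution can be assigned, provided that the mean is zero.

**Proposition 3.1** (Quantitative lamination). *Let $N\ge2$ be an integer and $P\ge1$. Let $\nu=\sum_j\nu_j\delta_{\xi_j}$ be a probability measure with mean zero and at most $N^{d+1}$ atoms, all in $[-P,P]^d$. Then there are a $CP$-Lipschitz function $u$ vanishing outside $(0,1)^d$ and nonoverlapping cubes of side $N^{-2d-3}$ in $[0,1]^d$ such that:*

1. *the cubes have total volume at least $1-C/N$;*
2. *on each cube, $\nabla u$ is constant and equal to one of the $\xi_j$;*
3. *the cubes with $\nabla u=\xi_j$ have total volume at most $\nu_j$.*

*Here, $C$ depends only on $d$.*

*Proof.* We first describe one splitting. Suppose that a function has the constant gradient $t\eta'+(1-t)\eta''$ on a cube $Q$ of side $r$, where $t\in[0,1]$ and $\eta',\eta''\in[-P,P]^d$. Write $\eta'-\eta''=\delta e$ with $\delta\ge0$ and $|e|=1$. Let $h$ be the sawtooth function of period $r/N$ and minimum zero with slope $(1-t)\delta$ on a fraction $t$ of each period and slope $-t\delta$ on the rest. On $Q$, add

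$$
\min\{h(x\cdot e),\ \delta\operatorname{dist}(x,\partial Q)\}.
$$

This term is $CP$-Lipschitz and vanishes on $\partial Q$. At distance greater than $r/N$ from $\partial Q$, the new gradient equals $\eta'$ and $\eta''$ on alternating slabs. The two kinds of slabs fill the fractions $t+O(1/N)$ and $1-t+O(1/N)$ of $Q$.

Subdivide $Q$ into cubes of side $r/N^2$. Discard those that meet the boundary layer or one of the $O(N)$ interfaces. Discard further cubes, if necessary, so that the two kinds fill at most the fractions $t$ and $1-t$. The volume lost is $O(|Q|/N)$.

A measure with mean zero and at most $d+1$ atoms is obtained from the zero function by at most $d$ successive splittings, each of which separates one atom from the mean of the remaining ones. After further subdivision, this gives properties 1–3 for such measures, with cubes of side $N^{-2d}$.

The general $\nu$ is a convex combination of at most $N^{d+1}$ such measures, with weights $p_i$. Indeed, by Carathéodory's theorem, some such measure is carried by the atoms of $\nu$. Subtracting the largest multiple that keeps the remainder nonnegative removes an atom, and we repeat. Now divide $[0,1]^d$ into $N^{3d}$ equal cubes, and carry out the rescaled construction for the $i$-th measure in $\lfloor p_iN^{3d}\rfloor$ of them. The unused volume is at most $N^{d+1-3d}\le1/N$. ∎

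### 3.3. Construction of one increment

**Proposition 3.2** (One-shell synthesis). *Let $n\ge0$, and let increments $\omega_0,\dots,\omega_{n-1}$ be given. Let $w$ and $\alpha$ be real $n$-step functions with*

$$
0\le w\le\|b\|_\infty^2,\qquad\int w\,\mathrm d\xi=\mu_n,\qquad\int\xi w\,\mathrm d\xi=0.\tag{3.7}
$$

*Then there are an increment $\omega_n$ of order $n$ and a function $H\colon\mathbb R^d\to\mathbb C$ such that:*

- (i) *$|\hat f_{n+1}-\hat f_n-H|\le CN_n^{-1/8}\,b$ on $\mathbb R^d$;*
- (ii) *if $n=0$, then $|H|^2\le w$; if $n\ge1$, then $|H|^2\le2w$ and $e^{-\mathrm i\alpha}H$ is real;*
- (iii) *$|\zeta_{n+1}-\zeta_n|\le CP_n/N_n$.*

*Proof.* We drop the index $n$ from $N_n,\Lambda_n,P_n,\ell_n$. For a cube $Q$, the symbol $tQ$ denotes its concentric dilate.

*Step 1: Assignment of cubes to cells.* For each power of two $r$ with $R_n\le r<R_{n+1}$, tile $[-2r,2r]^d\setminus[-r,r]^d$ by cubes of side $r/N$. If $n=0$, also tile $[-R_0,R_0]^d$ by cubes of side $R_0/N$. If $n\ge1$, discard the cubes that touch $K_n$; by (3.1), their $a^2$-mass is $O(1/N)$. We call the remaining cubes *blocks*.

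There are $O(N^d\Lambda)$ blocks. By (3.1), each has $a^2$-mass at least $cN^{-d}\Lambda^{-2}$, and $a$ varies on it by a factor $1+O(1/N)$.

There are $(2PN)^d\le N^{d+1}$ cells, so Proposition 3.1 applies to $\nu:=\mu_n^{-1}\sum_Iw_I|I|\delta_{\xi_I}$. Transfer the resulting function to each block by the rescaling that preserves gradients. If $n\ge1$, do this only in $\{x_1\ge0\}$, and extend the result as an odd function.

We obtain a $CP$-Lipschitz function $u$ that vanishes off the blocks, and a family $\mathcal Q$ of cubes. Each $Q\in\mathcal Q$ has a cell $I(Q)$ with $\nabla u=\xi_{I(Q)}$ on $Q$. If $n\ge1$, the reflected cube $Q^*:=\{-x:x\in Q\}$ also belongs to $\mathcal Q$ and has the same cell.

Let $x_Q$ and $r_Q$ be the center and side of $Q$. Let $a_Q$ be the minimum of $a$ on the block containing $Q$, and let $M_Q:=a_Q^2|Q|$. Then

$$
\sum_{I(Q)=I}M_Q\le w_I|I|\quad\text{for every cell }I,\qquad\sum_{Q\in\mathcal Q}M_Q\ge\mu_n-\frac CN.\tag{3.8}
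$$

With $J:=d(2d+4)+1$, we also have

$$
\#\mathcal Q\le N^J,\qquad M_Q\ge\|b\|_\infty^2N^{-J},\qquad r_Q\ge N^{B-2d-4}.\tag{3.9}
$$

*Step 2: Quadratic phases.* If $n=0$, set $\mathcal Q':=\mathcal Q$ and $w':=w$. If $n\ge1$, let $\mathcal Q'$ consist of the cubes in $\{x_1\ge0\}$, and set $w':=w/2$. By (3.8) and the evenness of $a$, we can slice the cells by parallel hyperplanes to obtain disjoint boxes $S_Q\subset I(Q)$ with

$$
|S_Q|=M_Q/w'_{I(Q)}\qquad(Q\in\mathcal Q').
$$

Fix $Q\in\mathcal Q'$ and write $I=I(Q)$. Let $\xi_Q$ be the center of $S_Q$ and $s_1,\dots,s_d$ its sides. By (3.9), $s_i\ge|S_Q|\ge N^{-J}$. The gradient of

$$
q_Q(x):=\alpha_I+\xi_Q\cdot(x-x_Q)+\frac1{2r_Q}\sum_{i=1}^ds_i(x-x_Q)_i^2
$$

maps $Q$ onto the closure of $S_Q$.

Let $\beta$ be smooth with values in $[0,1]$, equal to one on $(1-\frac3N)[-\frac12,\frac12]^d$, supported in $(1-\frac2N)[-\frac12,\frac12]^d$, and with $k$-th derivatives $O(N^k)$. Set

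$$
\beta_Q(x):=\beta\Bigl(\frac{x-x_Q}{r_Q}\Bigr),\qquad\chi_Q:=\mathrm s(\beta_Q),\qquad g_Q:=a\chi_Qe^{\mathrm iq_Q}.
$$

To compute $\hat g_Q$, substitute $x=x_Q+r_Qy$ and $\xi=\xi_Q+(s_i\eta_i)_{i=1}^d$, and let $F(y):=a(x_Q+r_Qy)\,\mathrm s(\beta(y))$. Completing the square gives, with a real function $\Phi_Q$,

$$
\hat g_Q(\xi)=e^{\mathrm i\alpha_I+\mathrm i\Phi_Q(\xi)}\Bigl(\frac{|Q|}{|S_Q|}\Bigr)^{1/2}(2\pi)^{-d/2}\int\exp\Bigl(\mathrm ik\cdot\eta-\mathrm i\sum_{i}\frac{k_i^2}{2r_Qs_i}\Bigr)\hat F(k)\,\mathrm dk.
$$

Here, $(|Q|/|S_Q|)^{1/2}=\sqrt{w'_I}/a_Q$ and $\int|k|^2|\hat F|\le C\|F\|_{C^{d+3}}\le Ca_QN^{d+3}$. Deleting the quadratic term in the exponent therefore changes $\hat g_Q$ by at most $CN^{d+3}/\min_i(r_Qs_i)$. By (3.9), the sum of these errors over $\mathcal Q'$ is at most

$$
CN^{2J+3d+7-B}=CN^{4d^2+11d+9-B}\le C/N.
$$

After this deletion, the normalized integral equals $F(\eta)=a_Q(1+O(1/N))\,\mathrm s(\beta(\eta))$. The functions $\Gamma_Q(\xi):=\sqrt{w'_I}\,e^{\mathrm i\Phi_Q(\xi)}\mathrm s(\beta(\eta))$ are supported in the disjoint boxes $S_Q$ and satisfy $|\Gamma_Q|^2\le w'$. Consequently,

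$$
\sum_{Q\in\mathcal Q'}\bigl|\hat g_Q-e^{\mathrm i\alpha_{I(Q)}}\Gamma_Q\bigr|\le C/N\qquad\text{on }\mathbb R^d.
$$

If $n=0$, set $H:=e^{\mathrm i\alpha}\sum_{\mathcal Q'}\Gamma_Q$. If $n\ge1$, define, for $Q\in\mathcal Q'$,

$$
q_{Q^*}(x):=2\alpha_{I(Q)}-q_Q(-x),\qquad\beta_{Q^*}(x):=\beta_Q(-x),
$$

and define $\chi_{Q^*}$ and $g_{Q^*}$ as above. Since $a$ is even, $\hat g_{Q^*}=e^{2\mathrm i\alpha_{I(Q)}}\overline{\hat g_Q}$. We then set $H:=2e^{\mathrm i\alpha}\sum_{\mathcal Q'}\operatorname{Re}\Gamma_Q$. In both cases, (ii) holds, and

$$
\Bigl|\sum_{Q\in\mathcal Q}\hat g_Q-H\Bigr|\le C/N.\tag{3.10}
$$

*Step 3: Gluing.* On $Q\in\mathcal Q$, both $\nabla q_Q$ and $\nabla u$ lie in the closure of $I(Q)$, so $|\nabla(q_Q-u)|\le C/N$. After adding a multiple of $2\pi$ to $q_Q$, we have $|q_Q-u|\le Cr_Q/N$ on $Q$.

Choose cutoffs $\phi_Q$ that equal one on $(1-\frac1N)Q$, vanish off $Q$, and are $CN/r_Q$-Lipschitz. Then $u+\sum_Q\phi_Q(q_Q-u)$ is $CP$-Lipschitz. Convolve it, at scale $\ell$, with a fixed real $C_c^\infty$ kernel of integral one whose first and second moments vanish. Call the result $v$.

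This convolution preserves quadratic polynomials, and $\ell=o(r_Q/N)$. Hence,

$$
v=q_Q\ \text{ on }\operatorname{supp}\beta_Q,\qquad\|\nabla^kv\|_\infty\le C_kP\ell^{1-k}\quad(k\ge1).\tag{3.11}
$$

Moreover, $v$ vanishes outside $K_{n+1}'$. It also vanishes on $K_n'$, because, for $n\ge1$, the blocks have distance at least $R_n/N$ from $K_n$.

*Step 4: Randomization.* We may not multiply $a$ by the cutoffs $\chi_Q$, so we produce them as the mean of a random phase factor. Fix a real $\varphi\in C_c^\infty(\mathbb R^d)$ with $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)^2=1$. For independent standard Gaussian variables $Y_k$, let

$$
Z(x):=\operatorname{erf}\Bigl(\frac1{\sqrt2}\sum_{k\in\mathbb Z^d}Y_k\,\varphi(x/\ell-k)\Bigr).
$$

For each $x$, the variable $Z(x)$ is uniformly distributed on $(-1,1)$. Define

$$
\sigma:=\tilde\beta_{n+1}-\beta_n-\sum_{Q\in\mathcal Q}\beta_Q,\qquad\omega_n:=v+\pi\sigma Z,\qquad g:=ae^{\mathrm i\omega_{n-1}}\bigl(\chi_{n+1}e^{\mathrm i\omega_n}-\chi_n\bigr).
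$$

The function $\sigma$ vanishes outside the set

$$
\Sigma:=K_{n+1}'\setminus\Bigl(K_n\cup\bigcup_{Q\in\mathcal Q}(1-\tfrac3N)Q\Bigr),\qquad\text{and}\qquad\int_\Sigma a^2\,\mathrm dx\le\frac CN\tag{3.12}
$$

by (3.1) and (3.8). The functions $\beta_n$ and $\beta_Q$ have disjoint supports. Thus, on $\operatorname{supp}\chi_{n+1}$,

$$
\mathbb E\,e^{\mathrm i\pi\sigma Z}=\mathrm s(1-\sigma)=\chi_n+\sum_Q\chi_Q.
$$

On $\operatorname{supp}\chi_n$, we have $\chi_{n+1}=1$ and $v=0$. On $\operatorname{supp}\chi_Q$, we have $\chi_{n+1}=1$, $\omega_{n-1}=0$, and $v=q_Q$. It follows that $\mathbb Eg=\sum_Qg_Q$.

We now use McDiarmid's inequality [10]: if a real function of finitely many independent variables changes by at most $c_k$ when the $k$-th variable is changed, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_kc_k^2)$. For the real and imaginary parts of $\hat g(\xi)$, we may take

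$$
c_k:=2\int_{\Sigma\,\cap\,\operatorname{supp}\varphi(\cdot/\ell-k)}a\,\mathrm dx.
$$

The Cauchy–Schwarz inequality and (3.12) give $\sum_kc_k^2\le C\ell^d/N=CN^{-3/4}$. Therefore,

$$
\mathbb P\bigl(|\hat g(\xi)-\mathbb E\hat g(\xi)|>N^{-1/4}\bigr)\le4\exp(-cN^{1/4}).
$$

Every realization of $\hat g$ is $N^C$-Lipschitz, so it suffices to control $N^{C}$ points in the ball $\{|\xi|\le\Lambda\}$. Moreover, at most $N^C$ of the variables $Y_k$ affect $\omega_n$, and $\mathbb P(|Y_k|>\ell^{1/2})\le2e^{-\ell/2}$. By a union bound and (3.10), there is a realization in which all these variables satisfy $|Y_k|\le\ell^{1/2}$ and

$$
|\hat g(\xi)-H(\xi)|\le CN^{-1/4}\qquad\text{for }|\xi|\le\Lambda.\tag{3.13}
$$

We fix this realization. The chain rule gives $|\nabla^kZ|\le C_k\ell^{-k/2}$ on $\operatorname{supp}\sigma$, and $|\nabla^k\sigma|\le C_k\ell^{-k}$. Together with (3.11), this proves (3.4). Thus, $\omega_n$ is an increment of order $n$.

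*Step 5: Proof of (i) for small frequencies.* Call a quantity *negligible* if it is $O(N^{-k})$ for every $k$. By (3.4), (3.5), and the decay of $\kappa$, the following are negligible:

- $\kappa*\omega_j-\omega_j$ and its gradient in $L^\infty$, for $j\in\{n-1,n\}$;
- $\kappa*\chi_j-\chi_j$ in $L^1\cap L^\infty$, for $j\in\{n,n+1\}$;
- $\kappa*\sum_{j\le n-2}\omega_j$ and its gradient in $L^\infty(\mathbb R^d\setminus K_n)$.

For the last item, note that the sum is supported in $K_{n-1}'\subset\frac12K_n$ and has $L^1$-norm at most $N^C$. Now,

$$
f_{n+1}-f_n=ae^{\mathrm i\Theta_n}\bigl((\kappa*\chi_{n+1})e^{\mathrm i\kappa*\omega_n}-\kappa*\chi_n\bigr).
$$

Up to a negligible error in $L^1$, the bracket equals $\chi_{n+1}e^{\mathrm i\omega_n}-\chi_n$. The latter function vanishes outside $K_{n+1}'\setminus K_n$. This set has volume at most $N^C$, and $\Theta_n-\omega_{n-1}$ is negligible on it. Hence, $\|f_{n+1}-f_n-g\|_1$ is negligible.

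For $|\xi|\le\Lambda/(8L)$, we have $b(\xi)\ge cN^{-1/8}$ by (3.1). Thus, (3.13) gives (i) for these $\xi$.

*Step 6: Proof of (i) for large frequencies.* Let $y_*:=L+8L(dAB+2)$, $|y|\le y_*$, and $j\in\{n,n+1\}$. By (R.1), $a$ is holomorphic and bounded by $C$ in the strip of half-width $r_0\lambda>y_*$.

The real function $\sum_{i<j}\omega_i$ has Lipschitz constant at most $C_1\sum_{i\le n}P_i\le CP$. Since $\kappa(\cdot+\mathrm iy)$ has integral one, it follows that $|\operatorname{Im}\Theta_j(x+\mathrm iy)|\le CP$. As $P=o(\Lambda)$, we obtain

$$
\|f_j(\cdot+\mathrm iy)\|_1\le Ce^{CP}R_{n+1}^d\le N^{dAB+1}.
$$

Shifting the contour of integration yields $|\hat f_j(\xi)|\le N^{dAB+1}e^{-y_*|\xi|}$. For $|\xi|\ge\Lambda/(8L)$, this is at most $N^{-1}e^{-L|\xi|}\le CN^{-1}b(\xi)$. Since $H$ vanishes for these $\xi$, the proof of (i) is complete.

*Step 7: Proof of (iii).* By the list in Step 5, $\zeta_{n+1}-\zeta_n$ equals, up to a negligible error,

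$$
\int a^2\bigl(\chi_{n+1}^2\nabla\omega_n+(\chi_{n+1}^2-\chi_n^2)\nabla\omega_{n-1}\bigr)\,\mathrm dx.
$$

The integrand vanishes outside $K_{n+1}'\setminus K_n$. By (3.12), the set $\Sigma$ contributes $O(P/N)$. On $(1-\frac3N)Q$, the integrand equals $a^2(\xi_{I(Q)}+O(1/N))$. Hence, by (3.8) and (3.7),

$$
\zeta_{n+1}-\zeta_n=\sum_QM_Q\,\xi_{I(Q)}+O(P/N)=\int\xi w\,\mathrm d\xi+O(P/N)=O(P/N).\qquad∎
$$

## 4. Exact Reachability from a Fixed Reference

We now apply Proposition 3.2 to all shells. A new contribution must be perpendicular to $\hat f_n$, so it can be placed only in cells on which $\hat f_n$ is almost constant. For this reason, the cells used in one step are blocked during the next.

### 4.1. The universality theorem

**Theorem 4.1** (Exact universality). *Let $d\ge1$ and $m>0$, and let $\rho_0$ satisfy Assumption 2.1. For every $\rho_\star$ satisfying Assumption 2.2, there is $T_\star>0$ with the following property. For every $T\in(0,T_\star]$, there is an initial phase $\theta_0\colon\mathbb R^d\to\mathbb R$, the restriction of an entire function, such that the solution of (1.1) satisfies*

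$$
|\Psi(\cdot,T)|^2=\rho_\star\qquad\text{almost everywhere in }\mathbb R^d.
$$

*Proof.* By Proposition 2.4, it suffices to find, for every large $\lambda$, an entire function $\theta$ that is real on $\mathbb R^d$ and for which $f=ae^{\mathrm i\theta}$ satisfies $|\hat f|=b$. Adding a linear function to $\theta$ translates $\hat f$, so we may assume that $\int\xi b^2\,\mathrm d\xi=0$.

*Step 1: The induction hypothesis.* All increments will be obtained from Proposition 3.2. We define the recentered target and the *deficit* by

$$
b_n:=b(\cdot-\zeta_n),\qquad D_n:=b_n^2-|\hat f_n|^2.
$$

By Proposition 3.2(iii), we have $|\zeta_n|\le1$ throughout the construction. Together with (T.2), the same estimate gives

$$
cb\le b_n\le Cb,\qquad b_{n+1}^2=b_n^2+O(b^2/\Lambda_n).\tag{4.1}
$$

By (3.6) and the definition of $\zeta_n$,

$$
\int D_n\,\mathrm d\xi=\tau_n+O(1/N_n),\qquad\int\xi D_n\,\mathrm d\xi=0.\tag{4.2}
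$$

Along with the increments, we construct *blocked sets* $U_n$, each a union of $n$-cells, such that:

- (I.1) $D_n\ge3^{-n-1}\tau_1b_n^2$ on $\mathbb R^d$;
- (I.2) $|\hat f_n(\xi)-\hat f_n(\xi')|\le b(\xi)/\Lambda_n$ whenever $\xi,\xi'$ lie in the same $n$-cell outside $U_n$;
- (I.3) with $U_n^c:=\mathbb R^d\setminus U_n$,
$$
\int_{U_n^c}D_n\ge\frac{\tau_n}2,\qquad\Bigl|\int_{U_n^c}\xi D_n\Bigr|\le\frac1{P_n},\qquad\bigl|[0,1)^d\setminus U_n\bigr|\ge\frac{\tau_1}2.
$$

For $n=0$, these conditions hold with $U_0:=\emptyset$, since $f_0=0$ and $\tau_0=1$. Suppose that they hold for some $n\ge0$.

*Step 2: A fraction of the deficit with the correct mass and mean.* Let $V$ be the union of the $n$-cells outside $U_n$. Let $\bar D$ equal the cell average of $D_n$ on each cell of $V$, and zero elsewhere. By (I.1), we have $0<D_n\le b_n^2$ and $|\hat f_n|\le Cb$. Hence, (I.2) and (T.2) give

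$$
\bar D=D_n+O(b^2/\Lambda_n)\qquad\text{on }V.\tag{4.3}
$$

Condition (T.1) controls the region outside $[-P_n,P_n)^d$. With (I.3), it yields

$$
\int\bar D=\int_{U_n^c}D_n+O(P_n^{-2}),\qquad\int\xi\bar D=O(1/P_n).\tag{4.4}
$$

Set $\vartheta:=1-\tau_1/4$ if $n=0$, and $\vartheta:=1/4$ if $n\ge1$. Let $t_0:=\mu_n/(\vartheta\int\bar D)$. We claim that

$$
c\le t_0\le1-\tfrac23\tau_1.\tag{4.5}
$$

If $n\ge1$, then $\frac25\tau_n\le\int\bar D\le2\tau_n$, so (3.2) gives $c\le t_0\le\frac12$. If $n=0$, then $\int\bar D=1-o(\tau_1)$, and the claim follows from

$$
\frac12\le\frac{\mu_0}{\vartheta}=\frac{1-\tau_1}{1-\tau_1/4}\le1-\tfrac34\tau_1.\tag{4.6}
$$

Next, we correct the mean on $E:=[0,1)^d\setminus U_n\subset V$. If $h$ is an affine function whose coefficient vector has norm one, then $\{|h|\le s\}\cap[0,1]^d$ has volume at most $Cs$. Since $|E|\ge\tau_1/2$, it follows that $\int_Eh^2\ge c\tau_1^3$. This remains true when $h$ is replaced by its cell averages, which differ from $h$ by $O(1/N_n)$.

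Thus, the Gram matrix in $L^2(E)$ of the cell averages of $1,\xi_1,\dots,\xi_d$ has an inverse of norm at most $C\tau_1^{-3}$. By (4.4), there is an $n$-step function $p$, supported in $E$, with

$$
\int p=0,\qquad\int\xi p=-t_0\int\xi\bar D,\qquad|p|\le C\tau_1^{-3}/P_n.
$$

On $E$, we have $\bar D\ge c3^{-n}\tau_1$ by (I.1). Hence, $p/\bar D=o(\tau_1)$ by (3.3). In view of (4.5), the step function $t:=t_0+p/\bar D$ on $V$ satisfies

$$
0\le t\le1-\tfrac35\tau_1,\qquad\int_Vt\bar D=\frac{\mu_n}\vartheta,\qquad\int_V\xi\,t\bar D=0.
$$

*Step 3: Selection of whole cells.* Consider the $n$-step functions that have values in $[0,1]$, vanish off $V$, and share with $t$ the $d+2$ numbers $\int t\bar D$, $\int\xi\,t\bar D$, and $\int_Et$. They form a nonempty compact polytope. Let $t'$ be a vertex. Then $t'\in\{0,1\}$ on all but at most $d+2$ cells. We define

$$
w:=\vartheta\,t'\bar D,\qquad U_{n+1}:=\{t'>0\}\subset V.
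$$

The function $w$ satisfies (3.7). Since the exceptional cells have volume $O(1/N_n)$,

$$
\int_{U_{n+1}}D_n=\frac{\mu_n}\vartheta+O\Bigl(\frac1{N_n}\Bigr),\qquad\int_{U_{n+1}}\xi D_n=O\Bigl(\frac{P_n}{N_n}\Bigr),\qquad\bigl|U_{n+1}\cap[0,1)^d\bigr|\le1-\frac{\tau_1}2.\tag{4.7}
$$

On each $n$-cell $I$, choose $\alpha_I$ with $\operatorname{Re}\bigl(e^{-\mathrm i\alpha_I}\hat f_n(\xi_I)\bigr)=0$. Proposition 3.2 now provides $\omega_n$ and $H$.

*Step 4: Verification of the hypothesis for $n+1$.* The function $H$ vanishes outside $U_{n+1}$, and $|H|\le Cb$. For $n\ge1$, Proposition 3.2(ii), the choice of $\alpha$, and (I.2) give $\operatorname{Re}(\bar H\hat f_n)=O(b^2/\Lambda_n)$. For $n=0$, this term is zero. By Proposition 3.2(i) and (4.1), we conclude that

$$
D_{n+1}=D_n-|H|^2+O(b^2/\Lambda_n)\qquad\text{on }\mathbb R^d.\tag{4.8}
$$

Proposition 3.2(ii) and (4.3) then give

$$
D_1\ge\tfrac14\tau_1b^2-Cb^2/\Lambda_0,\qquad D_{n+1}\ge\tfrac12D_n-Cb^2/\Lambda_n\quad(n\ge1).
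$$

Since $1/\Lambda_n=o(3^{-n}\tau_1)$ by (3.3), condition (I.1) holds for $n+1$.

To verify (I.2), we use that $\hat f_{n+1}=\hat f_n+O(N_n^{-1/8}b)$ outside $U_{n+1}$, and that

$$
\|\nabla\hat f_n\|_\infty\le\|a\|_2\,\bigl\||x|(\kappa*\chi_n)\bigr\|_2\le CR_n^{1+d/2}=CN_{n+1}^{1/2}.
$$

The oscillation of $\hat f_{n+1}$ on an $(n+1)$-cell outside $U_{n+1}$ is thus at most $CN_{n+1}^{-1/2}+CN_n^{-1/8}b$. On such a cell, $b\ge ce^{-L\sqrt d\,P_{n+1}}\ge N_{n+1}^{-1/4}$. Hence, the oscillation is at most $b/\Lambda_{n+1}$.

Finally, (4.2), (4.7), and (4.8) give

$$
\int_{U_{n+1}^c}D_{n+1}=\tau_n-\frac{\mu_n}\vartheta+O(1/\Lambda_n),\qquad\int_{U_{n+1}^c}\xi D_{n+1}=O(1/\Lambda_n).
$$

By (3.2) and (4.6), we have $\tau_n-\mu_n/\vartheta\ge\frac34\tau_{n+1}$. Moreover, $1/\Lambda_n$ is both $o(\tau_{n+1})$ and $o(1/P_{n+1})$. Together with the last estimate in (4.7), this proves (I.3) for $n+1$ and closes the induction.

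*Step 5: Passage to the limit.* The increment $\omega_n$ vanishes on $K_n$ and satisfies $\|\omega_n\|_1\le R_n^C$. By the decay of $\kappa$, the series

$$
\theta:=\sum_{n\ge0}\kappa*\omega_n
$$

therefore converges locally uniformly in $\mathbb C^d$. Its sum is entire and real on $\mathbb R^d$.

The functions $\kappa*\chi_n$ are uniformly bounded and tend to one pointwise. By dominated convergence, $f_n\to f:=ae^{\mathrm i\theta}$ in $L^2$. By Proposition 3.2(iii), the points $\zeta_n$ converge to some $\zeta$. Since $|\hat f_n|\le b_n$ by (I.1), we obtain

$$
|\hat f|\le b(\cdot-\zeta)\qquad\text{almost everywhere.}
$$

Both sides have $L^2$-norm one by Plancherel's theorem, so they are equal almost everywhere. The phase $\theta(x)-\zeta\cdot x$ has the required properties. ∎

### 4.2. Deterministic sampling and arbitrary horizons

We use the following case of the global existence theorem for Bohmian trajectories [4, 15]. Let $\Phi$ be a normalized free Schrödinger solution with $\Phi(\cdot,0)\in\bigcap_kH^k(\mathbb R^d)$. Then, for $|\Phi(\cdot,0)|^2$-almost every starting point, the characteristic of $\Phi$ exists for all times and avoids the zeros of $\Phi$. Moreover, the flow pushes $|\Phi(\cdot,0)|^2\,\mathrm dx$ forward to $|\Phi(\cdot,t)|^2\,\mathrm dx$.

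**Corollary 4.2** (Deterministic sampling). *In Theorem 4.1, assume also that all moments of $\rho_\star$ are finite. Then, for almost every $x$, the solution of (1.2) exists on $[0,T)$ and avoids the zeros of $\Psi$. If $X_0\sim\rho_0\,\mathrm dx$, the law of $X(t;X_0)$ converges to $\rho_\star\,\mathrm dx$ in total variation as $t\uparrow T$.*

*If $d=1$, then $X(t;x)\to G_\star^{-1}(G_0(x))$ for almost every $x$, where $G_0$ and $G_\star$ are the distribution functions of $\rho_0$ and $\rho_\star$.*

*Proof.* Since $|\hat f|=b$, the function $\lambda^{d/2}f(\lambda\,\cdot)$ belongs to every $H^k$. Let $\Phi$ be the free solution with this initial value, and let $X_\Phi$ be its flow. With $h(t):=1-t/T$, the pseudo-conformal symmetry gives

$$
\Psi(x,t)=h(t)^{-d/2}\exp\Bigl(-\frac{\mathrm im|x|^2}{2(T-t)}\Bigr)\,\Phi\Bigl(\frac x{h(t)},\frac t{h(t)}\Bigr)\qquad(0\le t<T).
$$

Differentiation shows that $X(t;x)=h(t)X_\Phi(t/h(t);x)$ solves (1.2). By the quoted theorem, $X(t;X_0)$ has the density $|\Psi(\cdot,t)|^2$. This density converges to $\rho_\star$ in $L^1$, because $t\mapsto\Psi(\cdot,t)$ is continuous in $L^2$.

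If $d=1$, characteristics do not cross. Hence, $G_t(X(t;x))=G_0(x)$, where $G_t$ is the distribution function of $|\Psi(\cdot,t)|^2$. The last assertion follows because $G_t\to G_\star$ uniformly and $G_\star$ is a homeomorphism onto $(0,1)$. ∎

**Corollary 4.3** (Arbitrary horizons). *Let $T>0$ be arbitrary.*

1. *If $\rho_0$ and $\rho_\star$ satisfy Assumptions 2.1 and 2.2, then $\rho_\star$ is reachable at time $T$ from $s^{-d}\rho_0(\cdot/s)$ for every sufficiently large $s$.*
2. *Let $\rho$ and $\rho_\star$ both satisfy Assumption 2.2, and let $0<t_1<T$. Then there are measurable phases $\theta_0,\theta_1$ such that the free evolution of $\sqrt\rho\,e^{\mathrm i\theta_0}$, multiplied by $e^{\mathrm i\theta_1}$ at time $t_1$, has the density $\rho_\star$ at time $T$.*

*Proof.* Dilating $\rho_0$ by $s$ has the same effect on $a$ in (2.1) as replacing $T$ by $T/s$. This proves the first assertion.

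For the second, choose a dilate $\tilde\rho$ of (1.3) from which $\rho$ is reachable at time $t_1$ and $\rho_\star$ is reachable at time $T-t_1$. By the time reversal $\Psi\mapsto\overline{\Psi(\cdot,t_1-t)}$, the density $\tilde\rho$ is reachable from $\rho$ at time $t_1$. The two wave functions obtained at time $t_1$ have the same modulus, and we let $e^{\mathrm i\theta_1}$ be their quotient. ∎

**Remark 4.4** (Scope). The time $T_\star$ produced by the proof is extremely small, and the construction is not intended as a numerical method. We do not assert the global positivity and Lipschitz conditions of [2, Assumption 2.1]; the almost everywhere defined flow of Corollary 4.2 takes their place. For $d\ge2$, we do not claim that individual characteristics have a limit at $t=T$.

## 5. Rigidity and Sharpness

In this section, the reference is an arbitrary probability density unless stated otherwise, and all measurable phases are allowed.

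### 5.1. Targets with tails lighter than exponential

**Theorem 5.1** (Rigidity). *Let $\rho_0$ and $\rho_\star$ be probability densities with $\int e^{c|y|^p}\rho_\star\,\mathrm dy<\infty$ for some $c>0$ and $p>1$. Suppose that $\rho_\star$ is reachable from $\rho_0$ at a sequence of times $T_j\to0$. Then there is a real polynomial $q$ of degree at most $p/(p-1)$ such that*

$$
\rho_\star\,\mathrm dy=[\nabla q]_\#(\rho_0\,\mathrm dx).
$$

*Proof.* Let $p':=p/(p-1)$, $k:=\lfloor p'\rfloor$, and $\lambda_j:=m/T_j$. Let $f^{(j)}$ be the function given by Proposition 2.4 at time $T_j$, and set $F_j:=\lambda_j^{d/2}f^{(j)}(\lambda_j\,\cdot)$. Then $|F_j|^2=\rho_0$ almost everywhere.

The Fourier transform of $f^{(j)}$ has modulus $b$. By Fourier inversion and the Cauchy–Schwarz and Young inequalities, $F_j$ is therefore entire, with $|F_j(z)|\le C_j\exp(C_j|z|^{p'})$. The entire function

$$
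G(z):=F_j(z)\overline{F_j(\bar z)}
$$

extends $\rho_0$, so it does not depend on $j$. In particular, $|G(z)|\le C\exp(C|z|^{p'})$. The open set $\Omega:=\{z\in\mathbb C^d:G(z)\ne0\}$ is connected.

Fix $z\in\Omega$ and a unit vector $e\in\mathbb C^d$. The function $t\mapsto F_j(z+te)$ has order less than $k+1$. If $t_i$ are its zeros, Hadamard's factorization theorem gives

$$
\frac{\mathrm d^{k+1}}{\mathrm dt^{k+1}}\log F_j(z+te)\Big|_{t=0}=-k!\sum_it_i^{-k-1}.
$$

Counted with multiplicity, the $t_i$ are among the zeros of $t\mapsto G(z+te)$. For $z$ in a compact subset of $\Omega$, the latter zeros stay away from $0$. By Jensen's formula, at most $C(1+r^{p'})$ of them have modulus at most $r$. The sum is thus bounded independently of $j$ and $e$. By polarization, all derivatives of $\log F_j$ of order $k+1$ are locally bounded on $\Omega$, uniformly in $j$.

Fix $x_0\in\Omega\cap\mathbb R^d$, and let $\Pi_j$ be the Taylor polynomial of degree $k$ of a branch of $\log F_j$ at $x_0$. The derivatives of $\log F_j$ of positive order are single-valued on $\Omega$. Integrating $k$ times along paths from $x_0$, we see that $\nabla F_j/F_j-\nabla\Pi_j$ is locally bounded on $\Omega$, uniformly in $j$.

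On $\Omega\cap\mathbb R^d$, the real part of $\nabla F_j/F_j$ equals $\nabla G/(2G)$. With the real polynomials $q_j:=\lambda_j^{-1}\operatorname{Im}\Pi_j$, we therefore have

$$
\frac{\nabla F_j}{\lambda_jF_j}-\mathrm i\nabla q_j\to0\qquad\text{locally uniformly on }\Omega\cap\mathbb R^d.\tag{5.1}
$$

Since $\lambda_j^{-1}\|\nabla F_j\|_2=\||\xi|b\|_2$, the polynomials $\nabla q_j$ are bounded in $L^2$ of a small real ball around $x_0$. After passing to a subsequence, their coefficients converge, and $\nabla q_j\to\nabla q$ with $\deg q\le k$.

Let $h\in\mathbb R^d$. By (5.1), $F_j(x+h/\lambda_j)/F_j(x)\to e^{\mathrm ih\cdot\nabla q(x)}$ locally uniformly on $\Omega\cap\mathbb R^d$. By Plancherel's theorem,

$$
\int e^{\mathrm ih\cdot y}\rho_\star\,\mathrm dy=\int F_j(x+h/\lambda_j)\overline{F_j(x)}\,\mathrm dx.
$$

The complement of a compact set $K\subset\Omega\cap\mathbb R^d$ contributes at most $(\int_{K^c}\rho_0)^{1/2}$ to the right-hand side, and this can be made arbitrarily small. Hence, the right-hand side tends to $\int e^{\mathrm ih\cdot\nabla q}\rho_0\,\mathrm dx$. The two measures have the same characteristic function. ∎

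**Corollary 5.2** (The exponential threshold).

1. *Let $\rho_0$ satisfy Assumption 2.1, and let $p>0$. The density $c_pe^{-|y|^p}$ is reachable from $\rho_0$ at all sufficiently small times if and only if $p\le1$.*
2. *A finite Gaussian mixture can be reachable at arbitrarily small times only from an affine image of itself. In particular, no reference reaches both a Gaussian and a bimodal finite Gaussian mixture at arbitrarily small times.*

*Proof.* For $p\le1$, the density satisfies Assumption 2.2, and Theorem 4.1 applies. For $p>1$, Theorem 5.1 would make it the image of $\rho_0$ under a nonconstant polynomial map. Such a map grows at least linearly at infinity in some open cone. By (R.3), the image would have infinite variance, a contradiction.

For the second assertion, apply Theorem 5.1 with $p=2$. The map $\nabla q$ is affine, and it is invertible because the image measure has a density. ∎

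### 5.2. The tail of the reference and the terminal time

**Proposition 5.3** (Necessary conditions).

1. *There is a target satisfying Assumption 2.2 such that every reference $\rho_0$ from which it is reachable, at any time, satisfies*
$$
\limsup_{r\to\infty}\ (\log r)^2\int_{|x|>r}\rho_0\,\mathrm dx>0.
$$
2. *For any two probability densities $\rho_0$ and $\rho_\star$, the times at which $\rho_\star$ is reachable from $\rho_0$ form a bounded set.*

*Proof.* For the first assertion, let $M_j:=2^{2^j}$ and

$$
\phi(y):=\sum_{j\ge1}2^{-j}\cos(M_jy_1),\qquad b(y):=c\,(2+\phi(y))\,e^{-|y|},
$$

with $\|b\|_2=1$. Splitting the sum at $M_j=|h|^{-1/2}$ gives $|\phi(y+h)-\phi(y)|\le C/\log(e/|h|)$ for $0<|h|\le1$. Thus, $\rho_\star:=b^2$ satisfies Assumption 2.2.

For $h_j:=(\pi/M_j,0,\dots,0)$, we have

$$
\phi(y+h_j)-\phi(y)=-2^{1-j}\cos(M_jy_1)+O(M_j^{-1/2}).
$$

Hence, $\|b(\cdot+h_j)-b\|_2\ge c2^{-j}$ for large $j$. If $|f|=a$ and $|\hat f|=b$, it follows that

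$$
c4^{-j}\le\|\hat f(\cdot+h_j)-\hat f\|_2^2=\int|e^{-\mathrm i\lambda h_j\cdot x}-1|^2\rho_0\,\mathrm dx\le\frac{\pi^2\lambda^2}{M_j}+4\int_{|x|>\sqrt{M_j}}\rho_0\,\mathrm dx.
$$

Since $\log\sqrt{M_j}=2^{j-1}\log2$, the first assertion follows.

For the second, fix a ball $K$ with $\|b\|_{L^2(K)}>0$. If $|f|=a$ and $|\hat f|=b$, splitting $f$ at the radius $\lambda r$ gives

$$
\|b\|_{L^2(K)}\le C|K|^{1/2}(\lambda r)^{d/2}+\Bigl(\int_{|x|>r}\rho_0\,\mathrm dx\Bigr)^{1/2}.
$$

Choosing $r$ large, we obtain a positive lower bound for $\lambda=m/T$. ∎

**Remark 5.4** (What remains open). Theorem 4.1 holds for $\gamma\le\gamma_d$ and, by Proposition 5.3, fails for $\gamma>2$. We do not know the critical value of $\gamma$. We also do not know whether a reference with power-law tails reaches all smooth targets with finite variance whose score is bounded together with all its derivatives.
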